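# The Exact Number of Limits Needed to Learn the Values of Temporal Tasks in Noisy Continuous Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free reinforcement learning for a linear temporal logic (LTL) task replaces the task by rewards and discount factors, one for each color of a parity automaton. In finite stochastic games, one small parameter can control all of them. We determine what happens on continuous state spaces. We consider *regular* games, which include all systems with finitely many actions, bounded dynamics, and additive noise that has a density. We first prove that the optimal worst-case satisfaction probability of a regular game is an iterated limit of discounted values, with one limit per color. We then prove that the iteration is unavoidable. For every LTL formula, the least number of nested limits with which a sampling-based method can learn this probability, on all regular games with finite action sets, equals the length of the longest alternating chain of loops in its automaton. For the parity task with $\kappa\ge2$ colors, $\kappa$ limits are needed already for one four-dimensional, continuous, piecewise-affine system with uniform noise and a single unknown scalar. For known rational systems of this form, the corresponding gap problem is complete for level $\kappa$ of the arithmetical hierarchy. Without an adversary, two limits suffice for every LTL task on regular models with finite action sets.

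## I. Introduction

Linear temporal logic (LTL) describes control tasks that must be carried out over an unlimited time. When the environment is unknown, a common approach is to translate the task into rewards and apply reinforcement learning (RL). Correct translations are available for finite Markov decision processes (MDPs) [2], [3] and for finite stochastic games (SGs), in which an adversary opposes the controller [1], [4].

Our starting point is the translation of Bozkurt, Wang, Zavlanos, and Pajic [1]. It uses a deterministic parity automaton (DPA) with $\kappa$ colors and discounts color $k$ by $1-\varepsilon^{\kappa-k}$. In a finite game, the values converge to the satisfaction probabilities as $\varepsilon\to0$. Each color adds a time scale, so [1] also proposes two ways of working with fewer colors. Its experiments include continuous robotic systems, but its proofs need finitely many states. This leaves two questions. Are discounted rewards correct on continuous systems? If so, how many time scales are needed?

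For finite games, the relation between parity objectives and limits of several discount factors goes back to [5], [6]. General LTL tasks admit no sample bound independent of the transition probabilities [7]. One limit nevertheless suffices for learning their values: an empirical model eventually has the correct support, and the value is continuous once the support is fixed [8].

Less is known for continuous systems. Kazemi and Soudjani [9] prove convergence of a reward translation for MDPs, under a bound on the expected number of transient visits to accepting states. Majumdar et al. [10] compute lower bounds for parity tasks. They leave open how to characterize the exact probability and whether memory is needed. Completeness of abstractions has been studied with a robustness margin [11] and for finite-trace tasks [12]. These works do not show that the exact value of a general LTL task can be approached, or that it cannot.

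We answer both questions under a regularity condition on the noise. Following the idea of the solvability complexity index [13], we measure a learning method by its number of nested limits.

1. In every regular game, the satisfaction probability is an iterated limit of discounted values. Near-optimal strategies are obtained by switching among greedy strategies, on a schedule that depends on the game (Theorem 1).
2. On regular games with finite action sets, learning the value of $\varphi$ from a simulator takes exactly $m(\varphi)$ limits, where $m(\varphi)$ is Wagner's chain length [14] (Theorems 2 and 4). The lower bound covers model-based methods as well as reward translations.
3. For known rational piecewise-affine systems with uniform noise, $\kappa\ge2$ colors correspond exactly to level $\kappa$ of the arithmetical hierarchy (Theorem 5).
4. On regular MDPs with finite action sets, two limits suffice for every task (Theorem 6).

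Several ingredients are classical. The summable-error strategies follow the approach of [15] for finite games. The encoding of stacks by piecewise-affine maps is from [16], [17]. The arithmetical hierarchy has been connected to noisy Turing machines in [18] and to fixed-point alternation in [19]. Our lower bound adds a game that turns each color into one quantifier, and a checksum that makes the simulation exact under noise of fixed size.

Section II formulates the problem. Section III proves the upper bounds and Section IV the lower bounds. Section V treats MDPs, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Stochastic Games

**Definition 1.** A *stochastic game* is a tuple $\mathcal G=(S,A,B,P,L)$. Here $S$ is a standard Borel space of states, $A$ and $B$ are nonempty compact metric action sets, $P(\cdot\mid s,a,b)$ is a Borel transition kernel, and $L:S\to2^{\mathrm{AP}}$ is a Borel labeling. We require $P(E\mid s,a,b)$ to be continuous in $(a,b)$ for every $s$ and every Borel set $E$, which is automatic for finite action sets. An *MDP* is a game with $|B|=1$.

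At each step the controller picks $a$, the adversary observes it and picks $b$, and the next state is drawn from $P$. Strategies are Borel and may use randomization and the full history. The turn-based games of [1] are a special case.

For a bounded Borel function $u$, let $\|u\|$ be its supremum norm, and write
$$Pu(s,a,b)=\int u\,dP(\cdot\mid s,a,b),\qquad Mu(s)=\max_{a,b}Pu(s,a,b).$$
The function $Pu$ is Borel in $s$ and continuous in $(a,b)$. Its maxima and minima over actions are therefore Borel and are attained by Borel selectors [20, Thm. 18.19]. The number $M^\ell1_E(s)$ is the largest possible probability of being in $E$ after $\ell$ steps from $s$.

**Definition 2.** A game is *regular* if, for some $\ell\ge1$, we have $\|M^\ell1_{E_n}\|\to0$ for every decreasing sequence of Borel sets $E_n$ with empty intersection.

**Example 1.** Finite games are regular. So are games whose transition densities are bounded by one integrable function. So is every game of the form
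$$x_{t+1}=f(x_t,a_t,b_t)+w_t\tag{1}$$
on $\mathbb R^d$, where $f$ is bounded and the i.i.d. noise $w_t$ has a density. Indeed, the translates of a density over a bounded set are tight and uniformly integrable. No continuity in the state is needed.

### B. Linear Temporal Logic and Parity Automata

We use the standard semantics of LTL, with $\lozenge$ for "eventually" and $\square$ for "always". Every formula $\varphi$ has a DPA over $2^{\mathrm{AP}}$ that accepts exactly the words satisfying it [21]. The transitions of the DPA carry colors in $\{0,\dots,\kappa-1\}$. A run is accepting if the largest color occurring infinitely often is odd. We assume that all automaton states are reachable.

**Definition 3.** A *loop* is the set of transitions of a nonempty closed walk in the DPA. It is *accepting* if its largest color is odd, and *rejecting* otherwise. The *chain length* $m(\varphi)$ is the largest $m$ for which there are loops $\Lambda_0\subset\dots\subset\Lambda_{m-1}$ that alternate between the two types.

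This number depends only on the language of $\varphi$ [14], and $1\le m(\varphi)\le\kappa$.

**Example 2.** For $\kappa\ge2$, the *parity task* over $p_1,\dots,p_{\kappa-1}$ is
$$\varphi_\kappa=\bigvee_{k<\kappa,\ k\text{ odd}}\Big(\square\lozenge p_k\wedge\bigwedge_{k<j<\kappa}\lozenge\square\neg p_j\Big).$$
It has a one-state DPA with $\kappa$ colors, and $m(\varphi_\kappa)=\kappa$. In particular, $\varphi_2=\square\lozenge p_1$.

### C. Problem Statement

The *value* of $\varphi$ at $s$ is
$$v^\varphi(s)=\sup_\mu\inf_\nu\Pr\nolimits^{\mu,\nu}_s(\varphi),$$
where $\mu$ ranges over controller strategies and $\nu$ over adversary strategies.

A *learner* is a randomized procedure that knows everything about the game except $P$. It adaptively submits triples $(s,a,b)$ to a simulator, receives samples from $P(\cdot\mid s,a,b)$, and almost surely stops. We place no limit on its computation or memory.

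Given an initial state $s_0$, a *value learner* outputs a number in $[0,1]$. Its error is the expected distance of this number from $v^\varphi(s_0)$. An *action learner* outputs an action. Its error is the expected loss of value when the controller's first action is fixed to that output.

**Definition 4.** A *method of depth* $h\ge1$ for a class of games is a family of learners indexed by $n\in\mathbb N^h$ such that, for every game in the class and every initial state,
$$\limsup_{n_{h-1}\to\infty}\cdots\limsup_{n_0\to\infty}\ \mathrm{error}(n)=0.\tag{2}$$

Depth one is ordinary asymptotic convergence. A guarantee of the form "train to convergence, then let $\varepsilon\to0$" has depth two.

**Problem 1.** Given $\varphi$, express $v^\varphi$ through discounted values on all regular games. Determine the least depth of a value-learning method for the regular games with finite action sets.

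## III. Reduction from LTL Specifications to Iterated Limits

### A. Product Game Construction

The product of $\mathcal G$ and a DPA has states $\langle s,q\rangle$. The first component moves according to $P$, and the second takes the automaton transition on $L(s)$. The color of that transition is the color of $\langle s,q\rangle$.

The product of a regular game is regular. To see this, let sets of product states decrease to the empty set. Their projections on $S$ also decrease to the empty set, because the automaton is finite, and Definition 2 applies to the projections.

In the rest of this section, $s$ denotes a product state and $c(s)$ its color. For a path $\pi=s_0s_1\dots$, let $c_t=c(s_t)$. Let $W(\pi)=1$ if $\limsup_tc_t$ is odd, and $W(\pi)=0$ otherwise. Thus $W$ is the indicator of $\varphi$ when the automaton starts in its initial state.

### B. Reduction from Parity to Return

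We use the rewards of [1] with an independent parameter for each color. Let $\varepsilon\in[0,1)^\kappa$ and $\chi_k=k\bmod2$. Color $k$ has reward $\varepsilon_k\chi_k$ and discount factor $1-\varepsilon_k$. Define
$$\Gamma_t=\prod_{i<t}(1-\varepsilon_{c_i}),\qquad G_\varepsilon(\pi)=\sum_{t\ge0}\Gamma_t\,\varepsilon_{c_t}\chi_{c_t}+\Gamma_\infty W(\pi).$$
If all entries of $\varepsilon$ are positive, then $G_\varepsilon$ is the usual discounted return. At the other extreme, $G_0=W$. The Bellman operator is
$$T_\varepsilon u(s)=\varepsilon_{c(s)}\chi_{c(s)}+(1-\varepsilon_{c(s)})\max_a\min_bPu(s,a,b).$$

Let $D_k$ be the set of vectors whose entries $\varepsilon_0,\dots,\varepsilon_{k-1}$ vanish and whose other entries are positive. For $\varepsilon\in D_0$, the operator $T_\varepsilon$ is a contraction with a unique fixed point $v_\varepsilon$. The *greedy* controller maximizes $\min_bPv_\varepsilon(s,a,b)$. The greedy adversary minimizes $Pv_\varepsilon(s,a,b)$ for the observed $a$.

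A strategy is *scheduled* if at each step it acts greedily for some $\varepsilon\in D_0$ determined by the colors seen so far. We write $e_k$ for the $k$th unit vector.

**Theorem 1.** *Let the game be regular. For every $0\le k\le\kappa$ and $\varepsilon\in D_k$, the following hold.*

1. *The game with payoff $G_\varepsilon$ has a Borel value $v_\varepsilon$, and $v_\varepsilon=T_\varepsilon v_\varepsilon$.*
2. *For every $\delta>0$, each player has a scheduled strategy that is $\delta$-optimal from all states.*
3. *If $k\ge1$, then $v_{\varepsilon+\eta e_{k-1}}\to v_\varepsilon$ uniformly as $\eta\to0^+$.*

*In particular, the value $v_0$ of the LTL task satisfies*
$$v_0=\lim_{\varepsilon_{\kappa-1}\to0^+}\cdots\lim_{\varepsilon_0\to0^+}v_\varepsilon.\tag{3}$$
*The limits for even colors are suprema, and those for odd colors are infima.*

The proof uses two lemmas.

**Lemma 1.** *For every path, $G_\varepsilon\in[0,1]$. It is nondecreasing in $\varepsilon_k$ for odd $k$ and nonincreasing in $\varepsilon_k$ for even $k$.*

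*Proof.* Draw independent uniform variables $U_t\in[0,1]$. Stop at the first $t$ with $U_t<\varepsilon_{c_t}$ and pay $\chi_{c_t}$. Pay $W$ if there is no such $t$. The expected payment is $G_\varepsilon$. Increasing $\varepsilon_k$ can only change the payment to $\chi_k$. ∎

**Lemma 2.** *Let the game be regular, and let $u_n=T_{\varepsilon^n}u_n$ be Borel functions with values in $[0,1]$. If $\varepsilon^n\to\varepsilon$ and $u_n\to u$ pointwise, then $u_n\to u$ uniformly and $u=T_\varepsilon u$.*

*Proof.* For functions $u,u'$ with values in $[0,1]$,
$$|T_\varepsilon u-T_{\varepsilon'}u'|\le\|\varepsilon-\varepsilon'\|+M|u-u'|.\tag{4}$$
The operator $M$ is monotone and subadditive, and it fixes constants. Applying (4) $\ell$ times gives
$$|u_i-u_j|\le\ell\|\varepsilon^i-\varepsilon^j\|+M^\ell|u_i-u_j|.$$
Fix $\delta>0$. The sets $E_n=\{\sup_{i,j\ge n}|u_i-u_j|>\delta\}$ decrease to the empty set. For $i,j\ge n$, the last term above is at most $\delta+\|M^\ell1_{E_n}\|$. By regularity, the sequence is uniformly Cauchy. The equation for $u$ now follows from (4). ∎

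*Proof of Theorem 1.* We use induction on $k$. For $k=0$, the bounded process
$$\sum_{i<t}\Gamma_i\varepsilon_{c_i}\chi_{c_i}+\Gamma_tv_\varepsilon(s_t)$$
converges to $G_\varepsilon$. It is a submartingale under the greedy controller and a supermartingale under the greedy adversary. Both greedy strategies are therefore optimal.

Assume the claims for $k$, and fix $\varepsilon\in D_{k+1}$. Put $\varepsilon^\eta=\varepsilon+\eta e_k\in D_k$ and $u_\eta=v_{\varepsilon^\eta}$. Suppose first that $k$ is odd. By Lemma 1, $u_\eta$ decreases to a function $u$ as $\eta\to0$. By Lemma 2, the convergence is uniform and $u=T_\varepsilon u$. It remains to show that both players can guarantee $u$ within $\delta$ by scheduled strategies.

Since $G_\varepsilon\le G_{\varepsilon^\eta}$, the adversary can use a scheduled $\delta/2$-optimal strategy for $G_{\varepsilon^\eta}$, where $\|u_\eta-u\|\le\delta/2$.

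The controller plays in phases. Let $\tau=1+\min\{t:c_t\ge k\}$, and define the payoff of one phase by
$$F_{\varepsilon,u}(\pi)=\begin{cases}\varepsilon_{c_{\tau-1}}\chi_{c_{\tau-1}}+(1-\varepsilon_{c_{\tau-1}})u(s_\tau),&\tau<\infty,\\ W(\pi),&\tau=\infty.\end{cases}$$
Let $\mu_\eta$ be a scheduled $\eta$-optimal strategy for $G_{\varepsilon^\eta}$. The adversary may follow any strategy $\nu$ until time $\tau$ and then switch to an arbitrarily near-optimal strategy for $G_{\varepsilon^\eta}$. Hence
$$\mathbb E_s^{\mu_\eta,\nu}F_{\varepsilon^\eta,u_\eta}\ge u_\eta(s)-\eta.$$
Moreover, $|F_{\varepsilon^\eta,u_\eta}-F_{\varepsilon,u}|\le\eta+\|u_\eta-u\|$ and $u_\eta\ge u$. For all $s$ and $\nu$, it follows that
$$\mathbb E_s^{\mu_\eta,\nu}F_{\varepsilon,u}\ge u(s)-2\eta-\|u_\eta-u\|.\tag{5}$$

Choose $\eta_j$ so that the loss in (5) is at most $\delta2^{-j-1}$. Put $\tau_0=0$ and $\tau_{j+1}=1+\min\{t\ge\tau_j:c_t\ge k\}$. At time $\tau_j$, the controller starts $\mu_{\eta_j}$ afresh. This defines a scheduled strategy. With $\Gamma$ computed from $\varepsilon$, let
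$$X_j=\sum_{t<\tau_j}\Gamma_t\varepsilon_{c_t}\chi_{c_t}+\Gamma_{\tau_j}u(s_{\tau_j})$$
if $\tau_j<\infty$, and let $X_j=G_\varepsilon$ otherwise. On $\{\tau_j<\infty\}$,
$$X_{j+1}-X_j=\Gamma_{\tau_j}\big(F_{\varepsilon,u}(s_{\tau_j}s_{\tau_j+1}\dots)-u(s_{\tau_j})\big).$$
Thus (5) gives $\mathbb EX_j\ge u(s_0)-\delta$ for every $j$.

We claim that $\limsup_jX_j\le G_\varepsilon$ on every path. This is clear if some $\tau_j$ is infinite. If a color above $k$ occurs infinitely often, then $\Gamma_\infty=0$ and $X_j\to G_\varepsilon$. In the remaining case, $k$ is the largest recurring color, so $W=1\ge u$. Fatou's lemma, applied to $1-X_j$, now gives $\mathbb EG_\varepsilon\ge u(s_0)-\delta$.

For even $k$, exchange the players and reverse the inequalities. The controller then uses a single $\eta$, the adversary plays in phases, and the last case has $W=0\le u$. The induction step did not use the order of moves within a time step, so this exchange is valid. ∎

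**Example 3.** Regularity cannot be dropped. Let the controller walk along an infinite ray of color 0. At position $n$, it may exit, see color 1 exactly $n$ times, and then see color 0 forever. The value is 0, while the right side of (3) is 1.

### C. Learning with $m(\varphi)$ Limits

**Theorem 2.** *For every LTL formula $\varphi$, the regular games with finite action sets admit value-learning and action-learning methods of depth $m(\varphi)$. These methods estimate only discounted values.*

We first merge colors by a standard decomposition of the loops [14], [22].

**Lemma 3.** *Each DPA transition can be given a rank $r\in\{0,\dots,m(\varphi)-1\}$ and a bit $\chi$ with the following property. In an accepting loop, all transitions of largest rank have bit 1. In a rejecting loop, they all have bit 0.*

*Proof.* For a loop $\Lambda$, let $m(\Lambda)$ be the length of the longest alternating chain inside it. Such a chain can be chosen to end in $\Lambda$. Consider the maximal subloops $\Lambda'$ whose type is opposite to that of $\Lambda$. Each satisfies $m(\Lambda')<m(\Lambda)$. No two share a state, since otherwise their union would be a loop of the same type.

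Give the transitions of $\Lambda$ outside these subloops the rank $m(\Lambda)-1$ and the bit corresponding to the type of $\Lambda$. Treat each $\Lambda'$ recursively. A loop inside $\Lambda$ that contains a transition of rank $m(\Lambda)-1$ has the type of $\Lambda$. Any other loop inside $\Lambda$ lies in a single $\Lambda'$, where induction applies.

Apply this construction to every maximal loop. Transitions in no loop get rank 0 and bit 0. ∎

*Proof of Theorem 2.* Write $m=m(\varphi)$. For $\alpha,\beta\in[0,1)^m$, give parameter $\alpha_r$ to product states with rank $r$ and bit 1, and parameter $\beta_r$ to those with rank $r$ and bit 0. Define the payoff as before, using these bits. Denote its value, when it exists, by $v_{\alpha,\beta}$.

By Lemma 3, the two colorings $4r+\chi$ and $4r+2-\chi$ both define the original payoff $W$. They order the two bits within a rank in opposite ways. Let $\varepsilon\in[0,1)^m$ vanish exactly in coordinates $0,\dots,k$. Apply Theorem 1 to both colorings, noting that parameters of unused colors have no effect. It shows that the three values in
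$$v_{\varepsilon,\,\varepsilon+\eta e_k}\le v_{\varepsilon+\eta e_k,\,\varepsilon+\eta e_k}\le v_{\varepsilon+\eta e_k,\,\varepsilon}$$
exist, and that the outer two converge uniformly to $v_{\varepsilon,\varepsilon}$. The inequalities follow from Lemma 1. Hence (3) holds for $v_{\varepsilon,\varepsilon}$ with only $m$ limits, all uniform.

For positive $\varepsilon$, we estimate this value by sparse sampling [23]. Let $T$ be its Bellman operator. To estimate $T^H0(s)$, draw $N$ successors for each action pair and estimate $T^{H-1}0$ at each of them recursively. Then use the averages in place of the integrals in $T$. The largest expected error $\rho_H$ satisfies
$$\rho_0=0,\qquad\rho_H\le|A||B|\big(N^{-1/2}+\rho_{H-1}\big).$$
Also, $\|T^H0-v_{\varepsilon,\varepsilon}\|\le(1-\min_k\varepsilon_k)^H$. We can therefore estimate the value at $s_0$, and all the numbers $Pv_{\varepsilon,\varepsilon}(s_0,a,b)$, to any expected accuracy, with a sample size independent of $P$.

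For $n\in\mathbb N^m$, take $\varepsilon_k=2^{-n_k-1}$ and accuracy $2^{-n_0}$. The resulting value learners satisfy (2). For action learning, return the maximizing action $a$ at the root. By Theorem 1, its loss is $v_0(s_0)-\min_bPv_0(s_0,a,b)$. This is at most twice the largest difference between a root average and the corresponding entry of $Pv_0(s_0,\cdot,\cdot)$, so (2) holds again. ∎

## IV. Irreducibility of the Limits

We now construct systems in which each color acts as one quantifier. Let $\mathsf Q_k$ be $\exists$ for even $k$ and $\forall$ for odd $k$. Encode a sequence $\zeta\in\{0,1\}^{\mathbb N}$ by the number
$$\xi(\zeta)=8\sum_{i\ge0}\zeta_i4^{-i}.$$

**Theorem 3.** *Let $\kappa\ge2$. Let $R^\zeta(i_0,\dots,i_{\kappa-1})$ be a predicate decided by a Turing machine with oracle $\zeta$ that always halts, and let*
$$Z=\{\zeta:\ \mathsf Q_{\kappa-1}i_{\kappa-1}\cdots\mathsf Q_0i_0\ R^\zeta(i)\}.\tag{6}$$
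*From this machine one can compute a polyhedral labeling of $\mathbb R^4$ and maps $f^\theta:\mathbb R^4\times\{0,1\}^2\to\mathbb R^4$ with the following properties.*

1. *Each $f^\theta$ is bounded, continuous, and piecewise affine, and $f^0$ has rational coefficients. The dependence on $\theta$ is affine, with $\|f^\theta-f^{\theta'}\|_1\le2|\theta-\theta'|$ pointwise.*
2. *Let $\mathcal G_\zeta$ be the game (1) with $f=f^{\xi(\zeta)}$ and noise uniform on $[0,1]^4$. The value of $\varphi_\kappa$ at $x_*=(3,0,0,0)$ is $1_Z(\zeta)$.*
3. *For $\kappa=2$, the adversary's action has no effect.*

We describe a program, implement it by a noisy system, and then prove the theorem.

### A. The Proposal Program

Define the decidable predicate
$$\hat R^\zeta(n)=\mathsf Q_{\kappa-1}i_{\kappa-1}\le n_{\kappa-1}\cdots\mathsf Q_0i_0\le n_0\ R^\zeta(i).$$
Its truth value is nondecreasing in $n_k$ for even $k$ and nonincreasing for odd $k$. Applying $\mathsf Q_kn_k$ therefore amounts to letting $n_k\to\infty$, and this limit commutes with the outer bounded quantifiers. Hence
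$$\zeta\in Z\iff\mathsf Q_{\kappa-1}n_{\kappa-1}\cdots\mathsf Q_0n_0\ \hat R^\zeta(n).\tag{7}$$

The program has four stages.

1. The controller enters a *proposal* $n\in\mathbb N^\kappa$ in unary, using its action bits.
2. The program evaluates $\hat R^\zeta(n)$. If the result is false, it idles forever.
3. The adversary enters an *index* $k\in\{1,\dots,\kappa-1\}$ within $\kappa$ steps.
4. The program tosses $n_k$ fresh fair coins. If all show heads, it outputs $k+1$, which we call a *promotion*. Otherwise it outputs $k$.

The running time of stage 4 is made independent of the tosses by recording their conjunction in a flag. Outputs $1,\dots,\kappa-1$ have the corresponding colors. There are also two *absorbing* outputs: *win*, with color 1, and *lose*, with color 0. Output $\kappa$ stands for *win* if $\kappa$ is odd and for *lose* if $\kappa$ is even.

We run the program on a machine with two infinite binary stacks and finitely many modes, numbered by integers. There is one *output mode* for each output, and all other modes are *working modes*. In a working mode, the machine reads the two top bits, one coin, and the action of at most one player. It then changes mode and pushes, pops, or keeps each stack. In the start configuration, the stacks hold $\zeta$ and $000\dots$. Two stacks simulate a Turing tape, so such a machine exists.

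For later use, we add a *prologue* mode $q_{\rm in}$ that no transition enters. In this mode, controller action 0 leads to idling. Action 1 leads to a fresh coin toss between *win* and *lose*.

### B. Exact Computation under Noise

The coordinates $x_1,x_2$ hold the stack codes. A code lies in $[0,8/3]$ if the top bit is 0 and in $[8,32/3]$ if it is 1. Pushing a bit $j$ acts on the code by $\xi\mapsto8j+\xi/4$, and popping it acts by $\xi\mapsto4(\xi-8j)$.

Mode $q$ is represented by the strip $x_4\in[2q,2q+1]$. The coin is the sign of $x_4-2q-\frac12$, and we put $d(x)=|x_4-2q-\frac12|$.

The third coordinate maintains the *checksum*
$$y(x)=x_1+x_2+x_3,$$
which will bound the errors in the stack codes. A state is *live* if $y\le1$. It is a *restart state* if $y\ge5/2$.

For each action pair, we first prescribe $(f_1,f_2,f_4)$ on the following closed sets.

- **Working states.** Suppose that $y\le1$, the mode is working, $d\ge1/8$, and $x_1,x_2\in[0,4]\cup[8,12]$. Read the top bits from these two intervals and the coin from $x_4$. Let $f_1,f_2$ apply the machine's stack operations to $x_1,x_2$, and let $f_4=2q'$ for the next mode $q'$.
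- **Output states.** If $y\le1$ and the mode is an output mode $q$, use $(0,0,2q)$.
- **Reset states.** If $y\ge2$, use $(0,0,2q_{\rm start})$.

Next we prescribe $g=f_1+f_2+f_3$, so that the next checksum is $g+w_1+w_2+w_3$. Let $\psi(d)$ equal 4 for $d\le1/8$, equal 0 for $d\ge1/4$, and be linear in between. In the following table, unspecified intervals of $y$ are filled by linear interpolation.

| Region | Value of $g$ |
|---|---|
| $y\ge1$ | $4$ for $y\le2$; $0$ for $y\ge5/2$ |
| $y\le1$, working mode | $4y+\psi(d)$, clipped to $[0,4]$ |
| $y\le1$, absorbing output mode | $-5$ for $y\le3/4$; $4$ at $y=1$ |
| $y\le1$, other output mode | $4$ for $y\le-5/4$; $-5$ for $-1\le y\le3/4$; $4$ at $y=1$ |

Each prescribed scalar function is bounded, Lipschitz, and piecewise affine on a finite union of rational polyhedra. For $f_1,f_2,f_4$, the polyhedra are at positive distance from each other. For $g$, distinct strips are at positive distance, and all rules agree at $y=1$.

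Extend each such function $F$ to $\mathbb R^4$ by McShane's formula
$$x\mapsto\min_{x'}\big(F(x')+K\|x-x'\|_\infty\big),$$
where $K$ is an integer Lipschitz constant and $x'$ ranges over the prescribed domain. Then clip the result to an integer interval containing the range of $F$. The minimum over each polyhedron is the value of a parametric linear program. The extension is therefore continuous, piecewise affine, rational, and computable.

Finally, put $f_3=g-f_1-f_2$ and
$$f^\theta=f+\theta\cdot\min\{1,\max\{0,y-1\}\}\cdot(1,0,-1,0).$$
This loads $\theta$ into the first stack at a reset and leaves $g$ unchanged. A state with $y\le-1$ in the strip of an output mode has the color of that output. Every other state has color 0. Color $k\ge1$ is labeled $\{p_k\}$, and color 0 is labeled $\emptyset$. Properties 1 and 3 of Theorem 3 now hold.

Fix $\theta=\xi(\zeta)$. We consider plays that start in a state that is not live, or in $x_{\rm in}=(0,0,0,2q_{\rm in})$. A *round* is a maximal sequence of consecutive live states. A state *represents* a machine configuration if it lies in the strip of its mode and, when this mode is working, the stack codes $\xi_1,\xi_2$ satisfy
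$$0\le x_j-\xi_j\le y\qquad(j=1,2).\tag{8}$$

**Lemma 4.** *The states of a round represent successive configurations of the machine, where output modes repeat. The first configuration is the start configuration, unless the round is the initial one from $x_{\rm in}$.*

*Proof.* The state $x_{\rm in}$ represents the prologue mode with zero stacks. Now suppose that $x$ has a live successor $x'$. The noise is nonnegative, so $g(x)\le1$.

If $x$ is not live, this forces $y(x)>2$. The reset rule applies, the stack errors are $w_1,w_2$, and $y(x')\ge w_1+w_2+w_3$. Thus $x'$ represents the start configuration.

If $x$ is live and represents a working configuration, then $g(x)\le1$ forces $d>1/8$ and $g(x)\ge4y(x)$. By (8), both top bits are read correctly. Each stack operation has slope $1/4$, $1$, or $4$. The new error of stack $j$ therefore lies between 0 and $4y(x)+w_j\le y(x')$.

If $x$ is live in an output mode, that mode is kept. ∎

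A round is *completed* when it first reaches $y\le-1$, which can happen only in an output mode. If the output is absorbing, the play keeps this mode and its color forever, and we call the play *absorbed*. Any other completed round shows the color of its output at least once and no other positive color. Uncompleted rounds show only color 0.

**Lemma 5.** *Under any strategies, the following hold.*

1. *Almost surely, the play is absorbed or visits restart states infinitely often.*
2. *Let $\hat R^\zeta(n)$ hold. If the controller enters $n$ after a restart state, then a round begins at once and is completed with conditional probability at least some $\rho(n,\zeta)>0$.*
3. *Condition on the history through the last move of stage 3, with proposal $n$ and index $k$, and on completion of that round. The probability of promotion is $2^{-n_k}$.*

*Proof.* 1) If $g\ge0$, the next state is a restart state with probability at least $\Pr(w_1+w_2+w_3\ge5/2)=1/48$. If $g<0$, the current state is live in an output mode. The next checksum has density at most 1, so with probability at least $1/2$ it avoids $(-5/4,-1)\cup(3/4,1]$. In that case, the next state either has $g\ge0$ or leads to absorption or a restart within two steps. Thus absorption or a restart occurs within any three steps with conditional probability at least $1/96$.

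2) On input $n$, the program reaches an output within some number $H$ of steps, whatever the adversary does. With positive probability, the next $H+1$ noise vectors all satisfy $w_1+w_2+w_3\le4^{-H-1}$ and $|w_4-\frac12|\ge\frac14$. The checksum then stays at most $1/3$ until the output mode is reached. The following step completes the round.

3) After stage 3, the number of remaining working steps is fixed. All output modes have the same $g$ for $y>-1$. Hence completion is determined by the given history and the future values of $w_1+w_2+w_3$ and $|w_4-\frac12|$. The coins are the signs of $w_4-\frac12$, which are fair and independent of these values. By Lemma 4, a completed round processes the coins correctly. ∎

### C. The Value of the Game

*Proof of Theorem 3.* We show that every state that is not live has value $1_Z(\zeta)$.

Let $n^j$ and $k^j$ be the proposal and index of the $j$th completed round. Let $\mathcal H_j$ be generated by these data for the first $j$ completed rounds and by the outputs of the first $j-1$. Rounds that do not exist receive dummy data. Summing Lemma 5(3) over the possible times shows that, when the $j$th completed round exists, it is promoted with probability $2^{-n^j_{k^j}}$ given $\mathcal H_j$.

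Lévy's extension of the Borel–Cantelli lemma [24, Thm. 12.15] states that, almost surely, events $E_j\in\mathcal H_{j+1}$ occur infinitely often exactly when $\sum_j\Pr(E_j\mid\mathcal H_j)=\infty$. Therefore, almost surely,
$$\text{index }k\text{ is promoted infinitely often}\iff\sum_{j:\,k^j=k}2^{-n^j_k}=\infty.\tag{9}$$
The probability that index $k$ is ever promoted is at most the expectation of this sum.

Fix an integer $J\ge1$. Let $N_k$ count the rounds completed so far with index $k$. When infinitely many rounds are completed, let $k^*$ be the largest index used infinitely often. The largest recurring color is then $k^*+1$ if $k^*$ is promoted infinitely often, and $k^*$ otherwise.

*Case $\zeta\in Z$.* By (7), the even coordinates of a proposal can be chosen as functions of the higher coordinates so that $\hat R^\zeta$ always holds. The controller uses these functions and sets $n_k=J+N_k$ for odd $k$. Its proposal changes only when a round is completed. By Lemma 5(1) and (2), the play is almost surely absorbed or has infinitely many completed rounds.

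Consider the second alternative. If $k^*$ is odd, the sum in (9) for $k^*$ is at most $2^{1-J}$, so the largest recurring color is $k^*$. If $k^*$ is even, all coordinates above $k^*$ eventually stop changing, and hence so does $n_{k^*}$. The sum then diverges, and the largest recurring color is $k^*+1$. The controller wins in both cases.

Absorption in *lose* requires $\kappa-1$ to be odd and to be promoted. This has probability at most $2^{1-J}$. Since $J$ is arbitrary, the value is 1.

*Case $\zeta\notin Z$.* The adversary maintains numbers $\bar n_1,\dots,\bar n_{\kappa-1}$, with $\bar n_k=J+N_k$ for even $k$. By the negation of (7), it can choose the odd coordinates as functions of the higher ones so that $\hat R^\zeta(n_0,\bar n_1,\dots,\bar n_{\kappa-1})$ fails for every $n_0$. If a proposal $n$ passes stage 2, monotonicity gives an index $k\ge1$ such that
$$(k\text{ is even and }n_k>\bar n_k)\quad\text{or}\quad(k\text{ is odd and }n_k<\bar n_k).$$
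The adversary enters the least such index.

If the play is not absorbed and only finitely many rounds are completed, the color is eventually 0. Suppose that infinitely many are completed. If $k^*$ is even, the sum in (9) for $k^*$ is at most $2^{1-J}$, so the largest recurring color is $k^*$. If $k^*$ is odd, then $\bar n_{k^*}$ eventually stops changing, and it bounds $n_{k^*}$ in the rounds with index $k^*$. The sum diverges, and the largest recurring color is $k^*+1$. The controller loses in all these cases.

Absorption in *win* requires $\kappa-1$ to be even and to be promoted. This has probability at most $2^{1-J}$, so the value is 0. ∎

### D. Lower Bounds for Learning and Computation

**Theorem 4.**

1. *Let $\kappa\ge2$. There is a family $\{\mathcal G_\zeta\}$ as in Theorem 3 on which every value-learning or action-learning method for $\varphi_\kappa$ has depth at least $\kappa$.*
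2. *For every LTL formula $\varphi$, the least depth of a value-learning method for the regular games with finite action sets is $m(\varphi)$.*

*Proof.* 1) We use the Borel classes of subsets of $\{0,1\}^{\mathbb N}$. The class $\mathbf\Sigma^0_1$ consists of the open sets, $\mathbf\Pi^0_j$ of the complements of $\mathbf\Sigma^0_j$ sets, and $\mathbf\Sigma^0_{j+1}$ of the countable unions of $\mathbf\Pi^0_j$ sets. The hierarchy theorem states that $\mathbf\Sigma^0_j\ne\mathbf\Pi^0_j$ [25, Thm. 22.4].

Fix a computable bijection $\langle\cdot\rangle:\mathbb N^\kappa\to\mathbb N$, and let $R^\zeta(i)$ say that $\zeta_{\langle i\rangle}=1$. For odd $\kappa$, every $\mathbf\Sigma^0_\kappa$ set arises from clopen sets through the quantifiers in (6), and so is a continuous preimage of $Z$. For even $\kappa$, the same holds for every $\mathbf\Pi^0_\kappa$ set. Hence
$$Z\notin\mathbf\Sigma^0_\kappa\cap\mathbf\Pi^0_\kappa.\tag{10}$$

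Take a value-learning method of depth $h$. Let $o_n(\zeta)$ be the expected output of learner $n$ on $\mathcal G_\zeta$ at $x_*$. This function is continuous in $\zeta$. Indeed, given $\zeta$ and $\delta>0$, the learner stops within some $N$ queries with probability at least $1-\delta$. Replacing $\zeta$ by $\zeta'$ changes the law of each answer by at most $2|\xi(\zeta)-\xi(\zeta')|$ in total variation. A coupling gives
$$|o_n(\zeta)-o_n(\zeta')|\le\delta+2N|\xi(\zeta)-\xi(\zeta')|.$$

Write $\forall^\infty$ for "for all but finitely many" and $\exists^\infty$ for "for infinitely many". By (2), every $\zeta$ satisfies
$$\forall^\infty n_{h-1}\cdots\forall^\infty n_0\quad|o_n(\zeta)-1_Z(\zeta)|<\tfrac12.$$
It follows that *any* string of $h$ quantifiers from $\{\forall^\infty,\exists^\infty\}$ defines $Z$ when applied to the open condition $o_n>\frac12$. The same is true for the closed condition $o_n\ge\frac12$.

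Now $\exists^\infty$ takes $\mathbf\Sigma^0_j$ conditions to $\mathbf\Pi^0_{j+1}$ conditions, and $\forall^\infty$ takes $\mathbf\Pi^0_j$ conditions to $\mathbf\Sigma^0_{j+1}$ conditions. Alternate these quantifiers, starting once from the open condition and once from the closed one. This gives $Z\in\mathbf\Sigma^0_{h+1}\cap\mathbf\Pi^0_{h+1}$. By (10), $h\ge\kappa$.

For action learning, start at $x_{\rm in}$. Action 0 has value $1_Z(\zeta)$. After action 1, the prologue is absorbed in *win* and in *lose* with the same probability $p>0$, independent of $\zeta$, by the arguments of Lemma 5. Action 1 thus has value $p+(1-2p)1_Z(\zeta)$. So action 0 is optimal exactly when $\zeta\in Z$, and the wrong action always loses $p$. Repeat the argument with $o_n$ equal to the probability of returning action 0.

2) Theorem 2 gives the upper bound, so let $m=m(\varphi)\ge2$. Take an alternating chain $\Lambda_0\subset\dots\subset\Lambda_{m-1}$ and a word $u$ leading to a state $q$ of $\Lambda_0$. Let $u_k$ label a closed walk from $q$ whose transition set is $\Lambda_k$. By taking powers, assume that all $u_k$ have the same length $\ell$.

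Take the family from part 1 with $\kappa=m$, and add a finite clock. The new game first emits $u$. It then emits $u_{c(x)}$ for each successive state $x$ of $\mathcal G_\zeta$, keeping $x$ fixed during each word. After $|u|+\ell$ steps, the continuous component has density at most 1 on a fixed box, so this game is regular.

The automaton transitions taken infinitely often form $\Lambda_{c^*}$, where $c^*$ is the largest recurring color of $\mathcal G_\zeta$. If $\Lambda_0$ is rejecting, the value of $\varphi$ is therefore $1_Z(\zeta)$. If $\Lambda_0$ is accepting, exchange the players' roles in $\mathcal G_\zeta$. The strategies in the proof of Theorem 3 never use the opponent's current action, so the value becomes $1-1_Z(\zeta)$. In both cases, the argument of part 1 gives depth at least $m$. ∎

In particular, no fixed schedule such as $\varepsilon_k=\varepsilon^{\kappa-k}$ makes the discounted values of $\varphi_\kappa$ converge correctly on all regular games. Combined with sparse sampling, it would give a method of depth one. The bound for actions also applies to learning whole controllers, since a controller's suboptimality is at least the expected loss of its first action.

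The difficulty remains when the model is known. Recall that a set of integers is in $\Sigma^0_\kappa$, respectively $\Pi^0_\kappa$, if it is defined from a decidable predicate by $\kappa$ alternating quantifiers beginning with $\exists$, respectively $\forall$. A *rational instance* is a game (1) with finite action sets and noise uniform on $[0,1]^d$, given by a bounded, continuous, rational piecewise-affine map, a rational polyhedral labeling, and a rational initial state. The *gap problem* is to distinguish value at least $2/3$ from value at most $1/3$.

**Theorem 5.** *For $\kappa\ge2$, the gap problem for $\varphi_\kappa$ on rational instances is $\Sigma^0_\kappa$-complete for odd $\kappa$ and $\Pi^0_\kappa$-complete for even $\kappa$. Hardness holds in dimension four, with binary actions and values in $\{0,1\}$. When the LTL formula is part of the input, the gap problem and truth in first-order arithmetic reduce to each other.*

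Here membership means that some set in the class contains all positive instances and no negative instance.

*Proof.* For hardness, build the input integer into the decidable predicate defining the given set. Then apply Theorem 3 with $\zeta=000\dots$, so that $\theta=0$.

For membership, we first compute $v_\varepsilon(s_0)$ to any accuracy, for positive rational $\varepsilon$. Round $f$ to a grid of rational mesh $\eta$. This changes each transition law by at most $d\eta$ in total variation. By contraction, it changes $v_\varepsilon$ by at most $d\eta/\min_k\varepsilon_k$. The label and the rounded maps are constant on finitely many rational polyhedral cells. The rounded game is therefore a finite discounted game whose transition probabilities are computable volumes.

Let $\tilde v(n)$ be a computable rational number within $1/12$ of $v_\varepsilon(s_0)$, where $\varepsilon_k=2^{-n_k-1}$. The limits in (3) are alternating suprema and infima. Hence the sentence
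$$\mathsf Q_{\kappa-1}n_{\kappa-1}\cdots\mathsf Q_0n_0\quad\tilde v(n)>\tfrac12$$
is true when the value is at least $2/3$ and false when it is at most $1/3$.

Both reductions are effective in $\kappa$, and the second works for the product with any DPA. Every arithmetic sentence can be put in the form (6) for some $\kappa$. This proves the last claim. ∎

Taking $\kappa=2$ gives two consequences for MDPs.

**Corollary 1.** *Consider $\square\lozenge p_1$ on rational instances without an adversary.*

1. *No algorithm produces, for every instance, a sequence of rational numbers converging to the value.*
2. *Some instance has value 1, although every finite-memory strategy satisfies the task with probability 0.*

*Proof.* 1) With such an algorithm, the condition "the estimates eventually stay above $1/2$" would place a $\Pi^0_2$-complete set in $\Sigma^0_2$. This contradicts the strictness of the arithmetical hierarchy.

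2) Use Theorem 3 with $R$ always true and $\theta=0$. The state after a restart has a fixed law. The memory states held on leaving successive restart states therefore form a finite Markov chain, which is killed at absorption. Suppose that, from some memory state, a round is completed before the next restart with positive probability. By Lemma 5(3), absorption in *lose* then has positive probability too. Such a memory state is almost surely visited only finitely often, so color 1 occurs only finitely often. ∎

Thus the switching in Theorem 1 cannot be replaced by a greedy strategy for any fixed discount factors.

## V. Two-Color Reduction for MDPs

The three-color approximation in [1] lets the controller commit to an odd color. Theorem 4 rules out any fixed depth for all LTL tasks in regular games. Without an adversary, commitment loses nothing. This is the idea behind limit-deterministic automata [26], [2], [3].

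**Theorem 6.** *For every LTL formula, the regular MDPs with finite action sets admit a value-learning method of depth two. For $\square\lozenge p_1$, they admit none of depth one.*

*Proof.* Add a finite component to the product MDP, initially equal to *wait*. While waiting, the controller may accompany an action by a commitment to an odd color $k$. After that, any color above $k$ changes the component permanently to *fail*. A state gets the new color 1 if its component is $k$ and its old color is $k$. All other states get the new color 0. This MDP is regular by the argument of Section III-A.

Every winning path of the new MDP projects to a path satisfying $\varphi$, so its value is at most $v^\varphi$. For the converse, fix a strategy $\mu$ and $\delta>0$. Let $E_{k,t}$ be the event that color $k$ occurs infinitely often and no larger color occurs from time $t$ on. For fixed $t$, these events are disjoint. Choose $t$ with
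$$\sum_{k\text{ odd}}\Pr\nolimits^\mu(E_{k,t})\ge\Pr\nolimits^\mu(\varphi)-\delta.$$
By Lévy's upward theorem [24, Thm. 14.2], the conditional probability of $E_{k,t}$ given the history through time $t'$ converges almost surely to its indicator. Follow $\mu$, and at a large time $t'\ge t$ commit to the odd $k$ that maximizes this conditional probability. This strategy wins with probability at least $\Pr^\mu(\varphi)-2\delta$.

The two values are therefore equal. Theorem 1 with two colors, followed by sparse sampling, gives depth two. The lower bound is Theorem 4(1) with $\kappa=2$, where the adversary has no effect. ∎

## VI. Conclusions

Discounted rewards determine the values of all LTL tasks in regular stochastic games, provided that the discount parameters vanish one after another. With finite action sets, the number of limits needed to learn the value is exactly the chain length of the task, and it is at most two in the absence of an adversary. The lower bounds concern the worst case and do not rule out one-parameter convergence on a particular system. The upper bounds learn values and first actions; we have shown that near-optimal switching schedules exist, but not that they can be learned.
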